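# A SHORT PROOF OF THE GAUSSIANIZATION IDENTITY FOR DENOISING DIFFUSION PROBABILISTIC MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of a recent exact identity for the KL error of the best Gaussian reverse kernel in a diffusion model. We differentiate the log-ratio of the posterior to its Gaussian fit once, holding the signal and the standardized noise fixed, and then condition on the observation. The argument needs no differential entropy, heat equation, integration by parts, or truncation. From the identity we recover the one-step error bound, with its original constant, and the fact that linearly decreasing log-SNR uniquely minimizes the accumulated bound. These results were known for data with a finite second moment. The proof here applies to every data distribution.

## 1 INTRODUCTION

Denoising diffusion probabilistic models (DDPMs) generate data through a sequence of Gaussian transitions (Sohl-Dickstein et al., 2015; Ho et al., 2020). The transitions they imitate are generally not Gaussian, so even perfect training leaves an error, and its size depends on the noise schedule.

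Anonymous (2026) found an exact formula for the derivative of the one-step error in the noise variance. From it they deduced an explicit bound and the schedule that minimizes that bound. The formula is their central theorem and accounts for most of their technical work. Their proof follows an entropy and a log-determinant along the heat flow for bounded data, and then removes boundedness by approximation. We obtain the formula from a single first-order calculation.

**Problem Setup.** Let $X_0\sim P_0$ be any random vector in $\mathbb R^d$. Given a schedule $\beta_1,\dots,\beta_T\in(0,1)$ and standard Gaussians $Z_t$, independent of each other and of $X_0$, set

$$X_t=\sqrt{1-\beta_t}\,X_{t-1}+\sqrt{\beta_t}\,Z_t,\qquad \bar\alpha_t:=\prod_{i\le t}(1-\beta_i),\qquad z_t:=\frac{1-\bar\alpha_t}{\bar\alpha_t}.$$

Thus $z_t$ is the noise-to-signal ratio and $-\log z_t$ is the log-SNR. Let $q_t(\cdot\mid y)$ be the law of $X_{t-1}$ given $X_t=y$, and let $g_t^\star(\cdot\mid y)$ be the Gaussian with the same mean and covariance. The *Gaussianization error* of step $t$ is

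$$\mathcal K_t:=\mathbb E\big[D_{\rm KL}(q_t(\cdot\mid X_t)\,\|\,g_t^\star(\cdot\mid X_t))\big].$$

We ask:

*Can the dependence of this error on the noise be computed directly from its definition?*

**Our Contributions.**

- **A first-order proof of the exact identity.** When the observation moves, the log-posterior changes by a linear function of the signal. Moving the mean of the Gaussian fit produces the same linear function. The two cancel pointwise, and averaging what remains gives the identity (Theorem 1).
- **No assumption on the data.** The derivative is controlled by conditional moments of the Gaussian noise alone. We therefore need no approximation step, and the second-moment hypothesis drops out.

We also prove the consequences of the identity (Theorems 2–4), so that the whole route to the optimal schedule is self-contained. Theorems 1–4 are numbered as in Anonymous (2026), and no result of that paper is assumed.

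**Paper Structure.** Section 2 recalls how one-step errors control the sampler. Section 3 contains the new proof and the one-step bound. Sections 4 and 5 derive the diffusion bound and the optimal schedule, and Section 6 compares the two proofs.

### 1.1 Related Work

The closest work is Anonymous (2026), to whom Theorems 1–4 are due under a finite second moment. Theirs is the only earlier proof of Theorem 1 that we know. Their third-moment estimate, its use in Theorem 2, and their convexity argument for Theorem 4 are already short, and we follow them.

Other papers study the same error through expansions. Akhtar et al. (2026) prove an $O(1/T^2)$ path-KL bound for bounded data, using higher derivatives of Gaussian-channel mutual information. Goyal & Yadav (2026) study the divergence pointwise in the observation, including its small-noise expansion.

Our method comes from information theory. Han & Song (2016) prove the I-MMSE relation and de Bruijn's identity by differentiating a log-density with the channel input and noise held fixed. We apply their device to the ratio of the posterior to its Gaussian fit, where moment matching removes all terms but one. The posterior differentiation rules in Section 3.1 are standard Tweedie-type identities (Efron, 2011; Dytso et al., 2020). The decomposition in Lemma 1 is the usual Gaussian formula for $X_{t-1}$ given $(X_t,X_0)$ (Ho et al., 2020).

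## 2 FROM PATHS TO SINGLE STEPS

Write $\gamma:=\mathcal N(0,I_d)$. Let $\widetilde P_0$ be the law obtained by starting from $\gamma$ and applying $g_T^\star,\dots,g_1^\star$. Data processing bounds the divergence at time zero by the divergence between the two reverse paths. The KL chain rule (Cover & Thomas, 2006) splits the latter over the steps:

$$D_{\rm KL}(P_0\,\|\,\widetilde P_0)\le D_{\rm KL}(P_T\,\|\,\gamma)+\sum_{t=1}^T\mathcal K_t, \tag{1}$$

where $P_T$ is the law of $X_T$. We can therefore study one step at a time.

## 3 ONE-STEP GAUSSIAN APPROXIMATION: A DIRECT CALCULATION

### 3.1 The posterior and its Gaussian fit

Let $U$ be an arbitrary random vector in $\mathbb R^d$, and let $W,Z\sim\gamma$, with all three independent. Fix $\eta>0$ and put

$$S:=U+\sqrt\eta\,W,\qquad Y_u:=S+\sqrt u\,Z,\qquad u\ge0. \tag{2}$$

Let $p_u$ be the density of $Y_u$. The density $p_0$ of $S$ is positive and bounded. For $u>0$, the posterior density of $S$ given $Y_u=y$ is

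$$q(x)=q_u(x\mid y):=\frac{p_0(x)\,e^{-\|x-y\|^2/(2u)}}{(2\pi u)^{d/2}\,p_u(y)}. \tag{3}$$

Because of the Gaussian factor, all moments of $q$ are finite and smooth in $(u,y)$, and they may be differentiated under the integral. Write $\langle\cdot\rangle$ for integration in $x$ against $q$. Suppressing the arguments $(u,y)$, define

$$m:=\langle x\rangle,\qquad \xi:=x-m,\qquad \Sigma:=\langle\xi\xi^\top\rangle,\qquad M_r:=\langle\xi_r\,\xi\xi^\top\rangle\quad(1\le r\le d).$$

Since $q$ is a density, $\Sigma\succ0$. Let $g$ be the density of $\mathcal N(m,\Sigma)$. The averaged error is

$$\mathcal K(u):=\mathbb E\big[D_{\rm KL}(q\,\|\,g)\big],\qquad \mathcal K(0):=0.$$

Inside $\mathbb E$, we always evaluate at $y=Y_u$.

The Gaussian $g$ is KL-optimal. Indeed, for any Gaussian density $\tilde g$, the function $\log(g/\tilde g)$ is quadratic, so it has the same mean under $q$ and $g$. Hence

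$$D_{\rm KL}(q\,\|\,\tilde g)-D_{\rm KL}(q\,\|\,g)=D_{\rm KL}(g\,\|\,\tilde g)\ge0. \tag{4}$$

Let $\partial_r:=\partial/\partial y_r$, and let $\partial$ stand for any of $\partial_u,\partial_1,\dots,\partial_d$. Differentiating (3) gives

$$\partial_r\log q=\frac{\xi_r}{u},\qquad \partial_u\log q=\frac{\|x-y\|^2-\langle\|x-y\|^2\rangle}{2u^2}. \tag{5}$$

Since $\langle\xi\rangle=0$ and $\langle\partial\log q\rangle=0$, differentiating the moments gives

$$\partial m=\langle\xi\,\partial\log q\rangle,\qquad \partial\Sigma=\langle\xi\xi^\top\partial\log q\rangle. \tag{6}$$

In particular, with $e_r$ the $r$-th coordinate vector,

$$\partial_r m=\Sigma e_r/u,\qquad \partial_r\Sigma=M_r/u. \tag{7}$$

Finally, put $H_u:=\nabla^2\log p_u$ and $A_u:=I_d+uH_u$. Since $\nabla\log p_u=(m-y)/u$, equation (7) shows that $A_u=\Sigma/u$.

### 3.2 Three consequences of smoothing

One rotation of the Gaussian pair $(W,Z)$ supplies the estimates we need. Set $C_d:=16\,d(d+2)(d+4)$.

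**Lemma 1** (Smoothing estimates)**.** *Fix $u>0$, and let $v:=\eta+u$ and $\tau:=\eta u/v$. Then:*

*(a) $\Sigma\succeq\tau I_d$ almost surely at $y=Y_u$;*

*(b) $0\le\mathcal K(u)\le ud/(2\eta)$;*

*(c) $\mathbb E\sum_r\|M_r\|_{\rm F}^2\le4C_d\,u^6/v^3$.*

*Proof.* Let $G:=(\sqrt\eta\,W+\sqrt u\,Z)/\sqrt v$ and $N:=(\sqrt u\,W-\sqrt\eta\,Z)/\sqrt v$. These are standard Gaussians, independent of each other and of $U$, and

$$Y_u=U+\sqrt v\,G,\qquad S=Y_u-\frac{u}{\sqrt v}\,G+\sqrt\tau\,N.$$

Thus $N$ is independent of $(G,Y_u)$, and the posterior is a mixture of the Gaussians $\mathcal N(Y_u-uG/\sqrt v,\tau I_d)$. This gives (a).

For (b), apply (4) with $\tilde g=\mathcal N(Y_u,\tau I_d)$. Convexity of KL in its first argument yields

$$\mathcal K(u)\le\frac{\mathbb E\|uG/\sqrt v\|^2}{2\tau}=\frac{ud}{2\eta}.$$

For (c), let $\bar G:=G-\mathbb E[G\mid Y_u]$. An independent Gaussian summand does not change third central moments, so $\langle\xi^{\otimes3}\rangle=-u^3v^{-3/2}\,\mathbb E[\bar G^{\otimes3}\mid Y_u]$. By Jensen's and Minkowski's inequalities,

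$$\mathbb E\sum_r\|M_r\|_{\rm F}^2\le\frac{u^6}{v^3}\,\mathbb E\|\bar G\|^6\le\frac{2^6u^6}{v^3}\,\mathbb E\|G\|^6,$$

and $\mathbb E\|G\|^6=d(d+2)(d+4)$. □

### 3.3 The derivative identity

**Theorem 1** (Exact derivative of the Gaussianization error)**.** *In the setting (2), with no assumption on $U$, the function $\mathcal K$ is differentiable at every $u>0$, and*

$$\begin{aligned}\mathcal K'(u)&=\frac14\,\mathbb E\sum_{r=1}^d\big\|A_u^{-1/2}(\partial_rA_u)A_u^{-1/2}\big\|_{\rm F}^2\\&=\frac{u^2}4\,\mathbb E\sum_{r=1}^d\big\|A_u^{-1/2}(\partial_rH_u)A_u^{-1/2}\big\|_{\rm F}^2\ \ge\ 0.\end{aligned} \tag{8}$$

*Proof.* Let $f(u,y,x):=\log q(x)-\log g(x)$ and $R_u:=f(u,Y_u,S)$. Then $\mathcal K(u)=\mathbb E R_u$, which is finite by Lemma 1(b).

*The cancellation.* The derivative of the Gaussian log-density is

$$\partial\log g=\xi^\top\Sigma^{-1}\partial m+\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\partial\Sigma)\Sigma^{-1}(\xi\xi^\top-\Sigma)\big]. \tag{9}$$

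This has posterior mean zero, as does $\partial\log q$. Hence $\langle\partial f\rangle=0$. For $\partial=\partial_r$, equation (7) shows that the first term of (9) is $\xi_r/u$, which is exactly $\partial_r\log q$. Therefore

$$\partial_rf=-\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\partial_r\Sigma)\Sigma^{-1}(\xi\xi^\top-\Sigma)\big]. \tag{10}$$

*The derivative.* Hold $(S,Z)$ fixed. Then $dY_u/du=(Y_u-S)/(2u)$, so the chain rule gives

$$R_u'=\partial_uf+\sum_r\frac{(y-m)_r-\xi_r}{2u}\,\partial_rf\qquad\text{at }(y,x)=(Y_u,S). \tag{11}$$

Condition on $Y_u$. Since $\langle\partial f\rangle=0$, only the terms with the factor $\xi_r$ survive. By (10) and $\langle\xi_r(\xi\xi^\top-\Sigma)\rangle=M_r=u\,\partial_r\Sigma$,

$$\mathbb E[R_u'\mid Y_u]=-\frac1{2u}\sum_r\langle\xi_r\,\partial_rf\rangle=\frac14\sum_r\operatorname{tr}\big[\Sigma^{-1}(\partial_r\Sigma)\Sigma^{-1}(\partial_r\Sigma)\big]. \tag{12}$$

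The $r$-th trace equals $\|\Sigma^{-1/2}(\partial_r\Sigma)\Sigma^{-1/2}\|_{\rm F}^2$. As $\Sigma=uA_u$ and $\partial_rA_u=u\,\partial_rH_u$, both expressions in (8) equal the expectation of (12).

*Exchanging derivative and expectation.* By (5), (6) and (9), the right side of (11) is a fixed polynomial in $1/u$, the entries of $\Sigma^{-1}$ and $x-y$, and the posterior moments of $x-y$ of order at most four. At $(y,x)=(Y_u,S)$ we have $x-y=-\sqrt u\,Z$. These moments are therefore conditional expectations of monomials in $-\sqrt u\,Z$, and conditional expectation contracts every $L^p$ norm. Also, $\|\Sigma^{-1}\|_{\rm op}\le1/u+1/\eta$ by Lemma 1(a). Hölder's inequality now gives

$$\sup_{a\le u\le b}\mathbb E|R_u'|^2<\infty\qquad\text{whenever }0<a<b<\infty.$$

The difference quotients of $R$ on $[a,b]$ are averages of $R'$, so they too are bounded in $L^2$, and hence uniformly integrable. They converge pointwise, and therefore in $L^1$. Thus $\mathcal K'(u)=\mathbb E R_u'$. □

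### 3.4 The one-step bound

**Theorem 2** (One-step error bound)**.** *In the setting (2), for every $u\ge0$,*

$$\mathcal K(u)\le16\,d(d+2)(d+4)\,\Psi(u/\eta),\qquad \Psi(s):=\frac{s^2}2-s+\log(1+s).$$

*Proof.* Substitute $\partial_r\Sigma=M_r/u$ in (12) and apply Lemma 1(a) and (c). Since $\Psi'(s)=s^2/(1+s)$, for $u>0$ we get

$$\mathcal K'(u)\le\frac{\mathbb E\sum_r\|M_r\|_{\rm F}^2}{4u^2\tau^2}\le\frac{C_d\,u^2}{\eta^2(\eta+u)}=\frac{d}{du}\,C_d\Psi(u/\eta).$$

So $C_d\Psi(u/\eta)-\mathcal K(u)$ is nondecreasing. By Lemma 1(b), it tends to zero as $u\downarrow0$. □

## 4 CONSEQUENCES FOR THE DIFFUSION CHAIN

After rescaling, every step with $t\ge2$ is an instance of (2), with $\eta=z_{t-1}$ and $u=z_t-z_{t-1}$.

**Theorem 3** (Error of a bulk step; proof in Appendix A.1)**.** *For every data law $P_0$ and every $t\ge2$,*

$$\mathcal K_t\le C_d\,\Psi\Big(\frac{z_t}{z_{t-1}}-1\Big)=C_d\,\Psi\Big(\frac{\beta_t}{(1-\beta_t)(1-\bar\alpha_{t-1})}\Big).$$

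No noise precedes the first step, so $\mathcal K_1$ stays as a separate term when we sum.

**Corollary 1** (Error of the sampler; proof in Appendix A.2)**.** *If $D_{\rm KL}(P_0\,\|\,\gamma)<\infty$, then*

$$D_{\rm KL}(P_0\,\|\,\widetilde P_0)\le\bar\alpha_T\,D_{\rm KL}(P_0\,\|\,\gamma)+\mathcal K_1+C_d\sum_{t=2}^T\Psi\Big(\frac{z_t}{z_{t-1}}-1\Big).$$

## 5 THE OPTIMAL SCHEDULE

The first two terms in Corollary 1 depend on the schedule only through $\bar\alpha_T$ and $\beta_1$. We prescribe these values and minimize the third.

**Theorem 4** (Minimizer of the bulk bound)**.** *Let $T\ge2$, $\beta_1^\star\in(0,1)$ and $\bar\alpha_T^\star\in(0,1-\beta_1^\star)$, and put*

$$\rho:=\left(\frac{(1-\bar\alpha_T^\star)(1-\beta_1^\star)}{\bar\alpha_T^\star\beta_1^\star}\right)^{1/(T-1)}.$$

*Among schedules with $\beta_1=\beta_1^\star$ and $\bar\alpha_T=\bar\alpha_T^\star$, the sum $\sum_{t=2}^T\Psi(z_t/z_{t-1}-1)$ has a unique minimizer. It satisfies $z_t=z_1\rho^{t-1}$, or equivalently*

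$$\beta_t=\frac{(\rho-1)\beta_1^\star\rho^{t-2}}{1-\beta_1^\star+\beta_1^\star\rho^{t-1}},\qquad t=2,\dots,T.$$

*Proof.* The relation $\beta_t=(z_t-z_{t-1})/(1+z_t)$ identifies the admissible schedules with the strictly increasing sequences from $z_1=\beta_1^\star/(1-\beta_1^\star)$ to $z_T=z_1\rho^{T-1}$. The increments $s_t:=\log(z_t/z_{t-1})$ are thus arbitrary positive numbers with mean $\log\rho$.

The objective is $\sum_tF(s_t)$, where $F(s):=\Psi(e^s-1)$. The derivative $F'(s)=(e^s-1)^2$ is strictly increasing for $s>0$, so $F$ is strictly convex there. By Jensen's inequality, the sum is smallest exactly when every $s_t$ equals $\log\rho$. Substituting $z_t=z_1\rho^{t-1}$ gives the formula for $\beta_t$. □

**Remark 1** (Rate in the number of steps)**.** *Since $F(s)=s^3/3+O(s^4)$ as $s\to0$, this schedule has $\sum_{t\ge2}\mathcal K_t=O(T^{-2})$ at fixed endpoints and dimension, uniformly over all data laws.*

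## 6 COMPARISON OF THE PROOFS

Table 1 shows what replaces each part of the original proof of Theorem 1.

Table 1: Ingredients of the two proofs. References in the middle column are to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Represent $\mathcal K$ | Two entropies and an expected log-determinant (Proposition 2) | The definition of KL |
| Differentiate | Heat expectation identity (Lemma 4), integration by parts, de Bruijn's identity | The chain rule (11) |
| Find the quadratic form | A PDE for $H_u$ and the second derivative of $\log\det$ | The Gaussian score (9) |
| Control $\mathcal K$ near zero | De Bruijn's identity and a Fisher information bound (Lemma 2) | Convexity of KL |
| Justify the calculation | Growth estimates for bounded inputs, then truncation with separate limits for the derivative, the entropies and the log-determinant | One $L^2$ bound |
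| Hypothesis on $U$ | Finite second moment | None |

The saving comes from keeping the log-ratio intact. The entropies $h(S)$ and $h(Y_u)$ depend on the tails of the data and can both be infinite. The derivative of the log-ratio involves the signal only through $S-Y_u$, which is Gaussian whatever the data law.

## 7 CONCLUSION

The exact Gaussianization identity follows from one pointwise cancellation: the derivative of the log-posterior in the observation equals the part of the Gaussian score that comes from the mean. Differentiating along the noise and conditioning on the observation turns this into the derivative formula. The formula, the one-step bound and the schedule that minimizes it then hold for arbitrary data distributions.

## A PROOFS FOR SECTION 4

### A.1 Proof of Theorem 3

*Proof.* Unrolling the forward chain gives

$$\frac{X_{t-1}}{\sqrt{\bar\alpha_{t-1}}}=X_0+\sqrt{z_{t-1}}\,W,\qquad \frac{X_t}{\sqrt{\bar\alpha_t}}=\frac{X_{t-1}}{\sqrt{\bar\alpha_{t-1}}}+\sqrt{\frac{\beta_t}{\bar\alpha_t}}\,Z_t,$$

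where $W\sim\gamma$ and $X_0,W,Z_t$ are independent. This is (2) with $U=X_0$, $\eta=z_{t-1}>0$ and $u=\beta_t/\bar\alpha_t=z_t-z_{t-1}$.

Rescaling the observation does not change the conditioning. Rescaling the signal preserves both moment matching and KL divergence. Hence $\mathcal K_t=\mathcal K(u)$, and Theorem 2 applies with

$$\frac u\eta=\frac{z_t}{z_{t-1}}-1=\frac{\beta_t}{(1-\beta_t)(1-\bar\alpha_{t-1})}.\qquad\square$$

### A.2 Proof of Corollary 1

*Proof.* We use the classical decay of relative entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Theorem 5.2.1 and Proposition 5.5.1), which is needed only for this corollary. It states that if $X\sim\mu$ and $Z\sim\gamma$ are independent and $s\ge0$, then the law $\mu_s$ of $e^{-s}X+\sqrt{1-e^{-2s}}\,Z$ satisfies

$$D_{\rm KL}(\mu_s\,\|\,\gamma)\le e^{-2s}D_{\rm KL}(\mu\,\|\,\gamma).$$

Taking $\mu=P_0$ and $e^{-2s}=\bar\alpha_T$ gives $\mu_s=P_T$, which bounds the terminal term of (1). Theorem 3 bounds the terms with $t\ge2$. □
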